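\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\epsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\tr}{\tilde\rho}
\newcommand{\tv}{\tilde v}
\newcommand{\hr}{\hat\rho}
\newcommand{\Ent}{{\rm Ent}}

\begin{document}

\title{Optimal transport with prior as the zero noise limit of Schr\"odinger bridges: Arbitrary evolutions of finite energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Georgiou and Pavon proposed that optimal transport with prior is the zero noise limit of Schr\"odinger bridges over any Markovian evolution, and they treated the Gaussian case. We prove that this is so for every evolution of finite energy, provided that the noise is removed at fixed {\em current} drift. The drift need not be continuous or bounded, its divergence is unrestricted, and the density may vanish. In particular: a) The probability of visiting given Borel sets at given times, raised to the power $\e$, is monotone in the noise level $\e$; b) Its limit is given by a transport problem with prior; c) A Freidlin--Wentzell theory follows, which covers every square integrable incompressible velocity field; d) The value functions of the associated control problems converge, and the bridge costs $\Gamma$-converge to the relaxed transport cost; e) If the {\em forward} drift is held fixed instead, the large deviation principle can fail even for a bounded drift.
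\end{abstract}

\section{Introduction}

Optimal mass transport asks for the cheapest way of moving one density onto another. The Schr\"odinger bridge problem asks for the most likely way in which diffusing particles have done so. The second problem comes with a reference evolution, the {\em prior}, and when this is Brownian motion it tends to the first as the noise vanishes \cite{Mik,Leo}. Chen, Georgiou and Pavon \cite{CGP} introduced a prior into the transport problem as well. Given a density $\rho$ carried by a velocity field $v$, they replaced the Benamou--Brenier action \cite{BB} of a competing flow $(\tr,\tv)$ by
\begin{equation}\label{action}
\A(\tr,\tv)=\frac12\int_0^1\!\!\int\|\tv-v\|^2\tr\,dx\,dt .
\end{equation}
They proposed the resulting problem as the zero noise limit of bridges over an arbitrary Markovian prior, and worked it out for linear dynamics and Gaussian marginals. For convergence in general they pointed to L\'eonard's method \cite{Leo}.

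That method starts from a large deviation principle for the prior, and here lies the difficulty. The Freidlin--Wentzell theory \cite{FW} and its extensions deal with continuous drifts \cite{CF}, with a jump across a hyperplane \cite{BDE,CS}, and with discontinuous coefficients on the line \cite{KS}. For Sobolev drifts with controlled divergence, Zhang \cite{Zh} obtained a principle for the stochastic flow in an $L^p$ topology. The natural priors for the bridge problem are much rougher. They are the finite energy diffusions of Carlen and F\"ollmer \cite{Car,Foe}, whose drift is merely square integrable against the density. Comparable generality has been reached for {\em reversible} diffusions, where small noise is the same as short time, by Ram\'irez and Hino \cite{Ram,HR}. The nonreversible short time results \cite{HM,FZ} ask when a drift leaves the limit unchanged. In the small noise problem the drift determines the limit.

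The purpose of this paper is to settle the question on the whole finite energy class. Suppose only that $(\rho,v)$ solves the continuity equation, with finite second moments, and that
\begin{equation}\label{energy}
\int_0^1\!\!\int\left(\|v\|^2+\|\nabla\ln\rho\|^2\right)\rho\,dx\,dt<\infty .
\end{equation}
Let $P_\e$ be the law of
\begin{equation}\label{sde}
dx(t)=\left(v+\frac\e2\nabla\ln\rho\right)(t,x(t))\,dt+\sqrt\e\,dw(t),\qquad x(0)\sim\rho_0 .
\end{equation}
This diffusion has density $\rho$ and current drift $v$ for every $\e$. The family is familiar from stochastic mechanics \cite{Dav} and from generative modelling \cite{ABV}. For an incompressible field on the torus and $\rho\equiv1$, it is the usual perturbation $dx=v\,dt+\sqrt\e\,dw$. We prove that, for arbitrary times $t_i$ and Borel sets $A_i$,
\begin{equation}\label{headline}
-\e\ln P_\e\left[x(t_1)\in A_1,\dots,x(t_k)\in A_k\right]\ \searrow\ \inf\A(\tr,\tv)\qquad\mbox{as }\e\searrow0 .
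\end{equation}
The infimum is over the flows that are concentrated on $A_i$ at time $t_i$ and satisfy $\tr\le C\rho$ for some constant $C$. Since the convergence is monotone, the limit also bounds the probability at every positive noise level, with no error term. The same analysis yields large deviations on path space and the zero noise limits of the control and bridge problems. All of this holds although the laws $P_\e$ themselves need not converge \cite{CCS}.

The monotonicity comes from the time-symmetric entropy formula of \cite[Section V]{CGP}, which has its roots in \cite{Nag,Foe}. For smooth reversible priors, monotonicity of the entropic cost was shown by Conforti and Tamanini \cite{CT}. The main work is to identify the limit, which requires adding noise to a rough flow at a negligible extra cost. For a Brownian prior this can be done with the heat flow \cite{BM}. Here smoothing moves mass to places where $v$ is out of control. We therefore cap the smoothed density by a multiple of $\rho$. This is a renormalization in the spirit of \cite{DL}, and the mass that it creates is bounded by a product of the two energies in \eqref{energy}. The constraint $\tr\le C\rho$ is a time-dependent version of the bounded compression of test plans \cite{AGS2}.

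The paper is organized as follows. Section \ref{background} collects what we need on finite energy diffusions. In Section \ref{monotone}, we derive the monotonicity in the noise. Section \ref{noise} contains the main construction. Section \ref{limit} is devoted to \eqref{headline}, to large deviations and to value functions, and Section \ref{prior} to optimal transport with prior. Examples are given in Section \ref{examples}. In Section \ref{frozen}, we show that the forward drift cannot take the place of the current drift.

\section{Background on finite energy evolutions}\label{background}

\subsection{Flows and diffusions}
The state space $M$ is $\R^n$ or the flat torus $\mathbb T^n$. We write $\Omega=C([0,1],M)$, with the uniform topology, and $\iint$ for integration over $[0,1]\times M$.

A {\em flow} is a pair $(\rho,v)$, where $t\mapsto\rho_t$ is a weakly continuous curve of probability densities with finite second moments, such that $\iint\|v\|^2\rho<\infty$ and, in the weak sense,
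\[
\partial_t\rho+\nabla\cdot(v\rho)=0 .
\]
It is a {\em finite energy evolution} if moreover $\sqrt\rho\in L^2(0,1;H^1(M))$, which is the meaning of \eqref{energy}. We set $v=\nabla\ln\rho=0$ where $\rho=0$. Along such an evolution $\Ent(\rho_t)=\int\rho_t\ln\rho_t$ is finite and obeys the chain rule \cite[Chapter 10]{AGS}
\begin{equation}\label{chain}
\Ent(\rho_1)-\Ent(\rho_0)=\iint v\cdot\nabla\rho .
\end{equation}

Let $W_\e$ be stationary Wiener measure with variance $\e$. A probability $Q$ on $\Omega$ is a {\em finite energy law} (at level $\e$) if its initial marginal has finite second moment and the relative entropy $H(Q,W_\e)$ is finite. We use three known results.

\begin{itemize}
\item[(F)] {\em Time reversal} \cite{Foe}. A law $Q$ with marginals $q_t$ has finite energy if and only if $q_0$ has finite entropy and second moment, and $dx=\beta_+dt+\sqrt\e\,dw_+$ with $\beta_+$ adapted and $\E_Q\int\|\beta_+\|^2dt<\infty$. Its time reversal then has finite energy, so there is also a backward drift $\beta_-$, and
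\begin{gather*}
H(Q,W_\e)=\Ent(q_0)+\frac1{2\e}\E_Q\int_0^1\|\beta_+\|^2dt=\Ent(q_1)+\frac1{2\e}\E_Q\int_0^1\|\beta_-\|^2dt,\\
\E_Q[\beta_+-\beta_-\mid x(t)]=\e\nabla\ln q_t(x(t))\quad\mbox{for a.e. }t .
\end{gather*}

\item[(G)] {\em Girsanov's density} \cite[Chapter 7]{LS}. The density of such a $Q$ with respect to Wiener measure with the same initial law is $\exp\left[\frac1\e\int\beta_+\cdot dx-\frac1{2\e}\int\|\beta_+\|^2dt\right]$ on the set $\{\int\|\beta_+\|^2dt<\infty\}$, and zero elsewhere.

\item[(S)] {\em The superposition principle} \cite[Theorem 2.5]{Tre}. Let $\mu_t$ be a weakly continuous curve of probability measures on $\R^d$ solving a Fokker--Planck equation with Borel drift $\beta$ and diffusion matrix $\Sigma\ge0$, where $\int_0^1\!\int(\|\beta\|+\|\Sigma\|)d\mu_t\,dt<\infty$. Then the corresponding martingale problem has a solution with marginals $\mu_t$. (On the torus, apply this after embedding $\mathbb T^n$ in $\R^{2n}$.)
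\end{itemize}

We also recall that $H(\cdot,P)$ has weakly compact sublevel sets when $P$ is a probability, and that, for $\Phi$ bounded below,
\begin{equation}\label{gibbs}
-\e\ln\E_Pe^{-\Phi/\e}=\inf_Q\left\{\e H(Q,P)+\E_Q\Phi\right\}.
\end{equation}
When finite, the infimum is attained at $Q\propto e^{-\Phi/\e}P$. Finally, if $0\le Q'\le Q$ and $Q'$ has mass $q>0$, then
\begin{equation}\label{restrict}
q\,H(Q'/q,P)\le H(Q,P)+1 .
\end{equation}
Indeed, with $f=dQ/dP$, the left side is at most $\int f(\ln f)_+dP-q\ln q$, and $z\ln z\ge-1/e$.

\subsection{The prior and the time-symmetric entropy formula}
{\em From now on $(\rho,v)$ is a fixed finite energy evolution.} Put $b_\pm=v\pm\frac\e2\nabla\ln\rho$. The following is a version of Carlen's theorem \cite{Car}.

\begin{proposition}\label{carlen}
There is a unique finite energy law $P_\e$ with initial density $\rho_0$ and forward drift $b_+(t,x(t))$. Its marginals are $\rho_t$ and its backward drift is $b_-(t,x(t))$.
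\end{proposition}

\begin{IEEEproof}
The density $\rho$ solves the Fokker--Planck equation with drift $b_+$. Hence (S) and (F) give existence with the stated marginals, and (G) gives uniqueness. By (F), $\E[\beta_-\mid x(t)]=b_-$. By (F) and \eqref{chain},
\[
\E\int_0^1\|\beta_-\|^2dt=\iint\|b_+\|^2\rho-2\e\iint v\cdot\nabla\rho=\iint\|b_-\|^2\rho .
\]
So $\beta_-$ coincides with its conditional expectation.
\end{IEEEproof}

Conversely, (F) shows that every finite energy law whose drift is a function of $(t,x(t))$ arises in this way.

A flow $(\tr,\tv)$ is {\em dominated} if there is a constant $C$ with $\tr_t\le C\rho_t$ for all $t$. Let $\D$ be the class of dominated flows, and $\D_f$ the subclass of those that are finite energy evolutions. Neither class depends on $\e$. The action \eqref{action} is finite on $\D$. On $\D_f$ we define
\begin{equation}\label{Ae}
\A_\e(\tr,\tv)=\A(\tr,\tv)+\frac\e2\left[H(\tr_0,\rho_0)+H(\tr_1,\rho_1)\right]+\frac{\e^2}8\iint\|\nabla\ln\tr-\nabla\ln\rho\|^2\tr .
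\end{equation}
We need the time-symmetric formula of \cite{CGP} for a prior that may fail to be equivalent to Wiener measure.

\begin{proposition}\label{symmetric}
Let $Q$ be a finite energy law whose marginals satisfy $\tr_t\le C\rho_t$. Then
\begin{equation}\label{forward}
\e H(Q,P_\e)=\e H(\tr_0,\rho_0)+\frac12\E_Q\int_0^1\|\beta_+-b_+\|^2dt .
\end{equation}
With $\tv=\frac12\E_Q[\beta_++\beta_-\mid x(t)]$, the pair $(\tr,\tv)$ belongs to $\D_f$, and
\begin{equation}\label{symm}
\e H(Q,P_\e)\ge\A_\e(\tr,\tv)\ge\A(\tr,\tv).
\end{equation}
This applies in particular to every probability $Q\le CP_\e$. Conversely, for every $(\tr,\tv)\in\D_f$ and every $\e>0$ there is a law $Q$ with marginals $\tr_t$ and $\e H(Q,P_\e)=\A_\e(\tr,\tv)$.
\end{proposition}

\begin{IEEEproof}
Domination gives $\E_Q\int\|b_\pm\|^2dt<\infty$. By (G), the density of $P_\e$ is therefore positive $Q$-a.s. Dividing the two densities, we get
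\[
\ln\frac{dQ}{dP_\e}=\ln\frac{\tr_0}{\rho_0}(x(0))+\frac1{\sqrt\e}\int_0^1(\beta_+-b_+)\cdot dw_++\frac1{2\e}\int_0^1\|\beta_+-b_+\|^2dt,
\]
and \eqref{forward} follows. Reversing time gives the same formula with $H(\tr_1,\rho_1)$ and $\beta_--b_-$. Average the two formulas and use
\[
\tfrac14\|p\|^2+\tfrac14\|p'\|^2=\tfrac12\left\|\tfrac12(p+p')\right\|^2+\tfrac18\|p-p'\|^2 .
\]
Conditioning on $x(t)$ and using (F) yields \eqref{symm}. By (F) again, the Fokker--Planck equation of $Q$ is the continuity equation for $(\tr,\tv)$, and both energies of this pair are finite.

If $Q\le CP_\e$, then $H(Q,W_\e)\le\ln C+C\,\E_{P_\e}(\ln dP_\e/dW_\e)_+<\infty$. For the converse, apply Proposition \ref{carlen} to $(\tr,\tv)$. Both drifts of the resulting law are functions of $(t,x(t))$, so nothing is lost in the conditioning.
\end{IEEEproof}

\section{Monotonicity in the noise}\label{monotone}

Consider a cost of the form
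\begin{equation}\label{Phi}
\Phi(x)=\sum_if_i(x(t_i)),\qquad f_i:M\to[0,\infty]\ \mbox{Borel},
\end{equation}
with finitely or countably many terms. Its expectation under a law with marginals $\tr_t$ is $\Phi(\tr):=\sum_i\int f_i\,\tr_{t_i}$. Let
\[
F_\Phi(\e)=-\e\ln\E_{P_\e}e^{-\Phi/\e}.
\]
If $f_i$ is zero on $A_i$ and infinite elsewhere, then $F_\Phi(\e)=-\e\ln P_\e(\Gamma)$, where $\Gamma=\{x(t_i)\in A_i\mbox{ for all }i\}$. Taking rational times, we see that closed tubes are events of this kind.

\begin{theorem}\label{thm:mono}
For every $\e>0$,
\begin{equation}\label{exact}
F_\Phi(\e)=\inf_{\D_f}\left\{\A_\e(\tr,\tv)+\Phi(\tr)\right\}.
\end{equation}
Consequently $F_\Phi$ is a nondecreasing, concave function of $\e^2$. In particular, for $\Gamma$ as above,
\[
P_\e(\Gamma)^{\e}\le P_{\e'}(\Gamma)^{\e'}\qquad\mbox{whenever }0<\e'<\e .
\]
\end{theorem}

\begin{IEEEproof}
The last part of Proposition \ref{symmetric} and \eqref{gibbs} give ``$\le$''. If $F_\Phi(\e)<\infty$, the minimizer in \eqref{gibbs} is bounded by a multiple of $P_\e$, and \eqref{symm} gives ``$\ge$''. The coefficients of $\e$ and $\e^2$ in \eqref{Ae} are nonnegative. Thus \eqref{exact} is an infimum of nondecreasing concave functions of $\e^2$.
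\end{IEEEproof}

The zero noise limit therefore exists, and it is the infimum of $\A+\Phi$ over $\D_f$. This is not yet a transport problem, because membership in $\D_f$ requires finite Fisher information. A rough field can destroy the regularity of any density that it carries, so it is conceivable that $\D$ gives a smaller infimum. We show next that it does not.

\section{Adding noise to a dominated flow}\label{noise}

Fix $(\tr,\tv)\in\D$ with $\tr\le C\rho$. Let $k$ be a probability density which is the square of a smooth function supported in the unit ball, and let $k_\delta=\delta^{-n}k(\cdot/\delta)$. Convolutions act on the space variable. Put
\[
a=\tr*k_\delta,\qquad \bar v=\frac{(\tv\tr)*k_\delta}{a},
\]
so that $\partial_ta+\nabla\cdot(\bar va)=0$. We use repeatedly that, for $0\le g\in L^1(dt\,dx)$ and $\xi\in L^2(g)$,
\begin{equation}\label{strong}
\frac{(\xi g)*k_\delta}{\sqrt{g*k_\delta}}\longrightarrow\xi\sqrt g\quad\mbox{in }L^2(dt\,dx)\quad\mbox{as }\delta\to0 .
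\end{equation}
Indeed, convergence holds a.e. on $\{g>0\}$, and by the Cauchy--Schwarz inequality the norm of the left side never exceeds that of the right side. The same is true for Gaussian kernels.

\subsection{Capping the smoothed density}
The flow $(a,\bar v)$ need not be dominated, and its action may be infinite. We trade exact conservation of mass for domination.

\begin{lemma}\label{cap}
For each $\delta>0$ there are a weakly continuous curve $\hr_t$ with $0\le\hr_t\le\min(a_t,4C\rho_t)$, vector fields $j,\iota$ vanishing where $\hr=0$, and $\sigma\in L^1(dt\,dx)$ vanishing where $\rho=0$, such that
\begin{equation}\label{capped}
\partial_t\hr+\nabla\cdot(v\hr+j)=\sigma,\qquad \nabla\hr=\hr\,\nabla\ln\rho+\iota,\qquad \iint\frac{\|j\|^2+\|\iota\|^2}{\hr}<\infty .
\end{equation}
Moreover, as $\delta\to0$,
\begin{equation}\label{small}
\int\hr_0\to1,\qquad \iint|\sigma|\to0,\qquad \limsup\frac12\iint\frac{\|j\|^2}{\hr}\le\A(\tr,\tv).
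\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose a concave $C^2$ function $\theta$ with $\theta(R)=R$ on $[0,3C]$ and $\theta$ constant on $[4C,\infty]$. Then $0\le\theta'\le1$ and $R\theta'(R)\le\theta(R)\le\min(R,4C)$. Let $R=a/\rho$, with $R=0$ where $a=0$ and $R=\infty$ where $a>0=\rho$. Define
\begin{gather*}
\hr=\rho\,\theta(R),\qquad j=\theta'(R)\,a\,(\bar v-v),\qquad \iota=\theta'(R)\,a\,(\nabla\ln a-\nabla\ln\rho),\\
\sigma=R\theta''(R)\,a\,(\nabla\ln a-\nabla\ln\rho)\cdot(\bar v-v).
\end{gather*}
The map $(a,\rho)\mapsto\rho\theta(a/\rho)$ is Lipschitz, with partial derivatives $\theta'$ and $\theta-R\theta'$.

{\em The equations.} Suppose first that $\rho$ is positive and that $\rho$ and $v\rho$ are smooth in space. Then
\begin{align*}
\partial_t\hr&=-\theta'\,\nabla\cdot(\bar va)-(\theta-R\theta')\,\nabla\cdot(v\rho)\\
&=-\nabla\cdot\left[\theta'\bar va+(\theta-R\theta')v\rho\right]+\theta''\,\nabla R\cdot(\bar va-Rv\rho).
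\end{align*}
This is the first equation in \eqref{capped}. The second is the chain rule in space.

In general, convolve $\rho$ and $v\rho$ with a Gaussian whose variance tends to zero, keeping $\delta$ fixed. By \eqref{strong}, the corresponding versions of $v\sqrt\rho$ and $\nabla\sqrt\rho$ converge in $L^2$, while those of $R$ converge a.e. in $[0,\infty]$. Now
\[
\sigma=2R\theta''(R)\left(\nabla\sqrt a-\sqrt R\,\nabla\sqrt\rho\right)\cdot\left(\bar v\sqrt a-\sqrt R\,v\sqrt\rho\right),
\]
and $\theta''$ is continuous with compact support. Hence the sources converge in $L^1$. So do the fluxes and the gradients, and so does $\hr_t$ for every $t$. Both equations pass to the limit, the first in integrated form between any two times. Together with $\hr\le4C\rho$, this also gives the weak continuity.

{\em The action.} From $R(\theta')^2\le\theta$ we get
\[
\frac{\|j\|^2}{\hr}\le a\|\bar v-v\|^2\,1_{\{R<4C\}},\qquad
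\frac{\|\iota\|^2}{\hr}\le a\|\nabla\ln a-\nabla\ln\rho\|^2\,1_{\{R<4C\}} .
\]
Both are integrable, because $a\le4C\rho$ on $\{R<4C\}$ and the Fisher information of $a_t$ is at most that of $k_\delta$. As $\delta\to0$, we have $R\to\tr/\rho\le C$ a.e. on $\{\rho>0\}$. By dominated convergence, $1_{\{R<4C\}}v\sqrt a\to v\sqrt{\tr}$ in $L^2$. By \eqref{strong}, $1_{\{R<4C\}}\bar v\sqrt a\to\tv\sqrt{\tr}$ in $L^2$. This proves the last claim in \eqref{small}. The first holds because $\hr_0\to\rho_0\theta(\tr_0/\rho_0)=\tr_0$ in $L^1$.

{\em The source.} Below, $c$ denotes constants independent of $\delta$. The source vanishes unless $3C\rho<a<4C\rho$. With $B=\{a>3C\rho\}$, it follows that
\begin{equation}\label{product}
\iint|\sigma|\le c\left(\iint_B\frac{\|\nabla a\|^2}a+\|\nabla\ln\rho\|^2\rho\right)^{1/2}\left(\iint_B\|\bar v\|^2a+\|v\|^2\rho\right)^{1/2}.
\end{equation}
The Fisher information of $a$ may be of order $\delta^{-2}$, but we claim that its part on $B$ stays bounded. Let
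\[
D(t,x)=\delta^{-n}\int_{\|y\|<\delta}\left(\sqrt{\rho_t}(x-y)-\sqrt{\rho_t}(x)\right)^2dy,
\qquad\mbox{so that}\qquad \iint D\le c\delta^2\iint\|\nabla\sqrt\rho\|^2 .
\]
Since $\rho(x-y)\le2\rho(x)+2(\sqrt\rho(x-y)-\sqrt\rho(x))^2$, we have
\[
a\le2C\rho+cD,\qquad \frac{\|\nabla a\|^2}a\le\tr*\frac{\|\nabla k_\delta\|^2}{k_\delta}\le\frac c{\delta^2}(\rho+D).
\]
The first inequality forces $\rho\le cD$ on $B$. Therefore
\[
\iint_B\rho\le c\delta^2,\qquad \iint_B\frac{\|\nabla a\|^2}a\le c .
\]
Thus the first factor in \eqref{product} is bounded. The finite measures $\|v\|^2\rho$ and $\|\tv\|^2\tr$ are absolutely continuous with respect to $\rho\,dt\,dx$, so their masses on $B$ tend to zero. By \eqref{strong}, so does that of $\|\bar v\|^2a$. Hence the second factor tends to zero.
\end{IEEEproof}

\subsection{From the capped density to a law on paths}
Because of the source, $\hr$ is not the flow of marginals of a process. We turn the source into a current along an auxiliary coordinate, and discard the few paths that travel far in that direction.

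\begin{proposition}\label{recovery}
There are numbers $q_\delta\to1$ and, for all small $\delta$ and all $\e>0$, laws $Q_{\delta,\e}$ on $\Omega$ whose marginal at every time $t$ is at most $(\tr_t*k_\delta)/q_\delta$, such that
\[
\limsup_{\delta\to0}\ \limsup_{\e\to0}\ \e H(Q_{\delta,\e},P_\e)\le\A(\tr,\tv).
\]
In particular, for each $t$, these marginals converge to $\tr_t$ in $L^1$ as $\delta\to0$, uniformly in $\e$.
\end{proposition}

\begin{IEEEproof}
Let $j_\e=j+\frac\e2\iota$. By \eqref{capped},
\[
\partial_t\hr+\nabla\cdot(b_+\hr+j_\e)-\frac\e2\Delta\hr=\sigma .
\]
Take $K=4C+1/\delta$ and $0<\eta<1$. On $M\times\R$, with coordinates $(x,s)$, consider the measures
\[
m_t=\hr_t\otimes\delta_{\{s=0\}}+\eta\,\rho_t\otimes1_{(0,1)}ds+(K\rho_t-\hr_t)\otimes\delta_{\{s=1\}} .
\]
They have mass $N=K+\eta$ and $x$-marginal $N\rho_t$. For a test function $g$, the sources on the two sheets contribute
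\[
\int\sigma\,[g(x,0)-g(x,1)]\,dx=-\int\!\!\int_0^1\sigma\,\partial_sg\,ds\,dx
\]
to the derivative of $\int g\,dm_t$. Hence $m_t$ solves the Fokker--Planck equation with noise $\e$ in $x$, no noise in $s$, and drift
\[
\left(b_++\frac{j_\e}{\hr},\,0\right)\ \mbox{at }s=0,\qquad
\left(b_+,\,-\frac\sigma{\eta\rho}\right)\ \mbox{for }0<s<1,\qquad
\left(b_+-\frac{j_\e}{K\rho-\hr},\,0\right)\ \mbox{at }s=1 .
\]
This drift is integrable. By (S), there is a measure $\mathbf Q$ of mass $N$ on paths $(x(t),s(t))$ that solves the martingale problem and has marginals $m_t$.

Let $\bar Q$ be the law of $x(\cdot)$ under $\mathbf Q/N$. Its forward drift is the conditional expectation of the above $x$-drift given the past of $x$. So $\bar Q$ has finite energy and marginals $\rho_t$, and \eqref{forward} gives
\begin{equation}\label{Ebound}
N\e H(\bar Q,P_\e)\le\frac12\iint\|j_\e\|^2\left(\frac1{\hr}+\frac1{K\rho-\hr}\right)\le\frac{1+4C\delta}2\iint\frac{\|j_\e\|^2}{\hr}=:E_{\delta,\e}.
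\end{equation}
The paths $s(\cdot)$ are absolutely continuous, and $\int\left(\int_0^1|\dot s|dt\right)d\mathbf Q=\iint|\sigma|$. By Markov's inequality, the event $G=\{s(0)=0,\ \max s<1\}$ satisfies
\[
\mathbf Q(G)\ge q_\delta:=\int\hr_0-\iint|\sigma| ,
\]
and $q_\delta\to1$ by \eqref{small}. Let $Q^\eta$ be the law of $x(\cdot)$ conditioned on $G$. Paths in $G$ avoid the sheet $s=1$, so the marginals of $Q^\eta$ are at most $(\hr_t+\eta\rho_t)/q_\delta$. Furthermore $\mathbf Q(G)Q^\eta/N\le\bar Q$. Therefore \eqref{restrict} and \eqref{Ebound} yield
\[
\e H(Q^\eta,P_\e)\le\frac{E_{\delta,\e}+\e(K+1)}{q_\delta}.
\]
Let $Q_{\delta,\e}$ be a weak limit point of $Q^\eta$ as $\eta\to0$. It obeys the same entropy bound, and its marginals are at most $\hr_t/q_\delta\le a_t/q_\delta$. Let $\e\to0$ using \eqref{capped}, and then $\delta\to0$ using \eqref{small}. Finally, a probability density below $a_t/q_\delta$ is within $2(1/q_\delta-1)$ of $a_t$ in $L^1$, which proves the last statement.
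\end{IEEEproof}

\section{The zero noise limit}\label{limit}

\subsection{Identification of the limit}
The following result contains \eqref{headline}.

\begin{theorem}\label{thm:limit}
Let $\Phi$ be as in \eqref{Phi}, with finitely many terms. Then, as $\e\searrow0$,
\[
F_\Phi(\e)\ \searrow\ \inf_{\D}\left\{\A(\tr,\tv)+\Phi(\tr)\right\}.
\]
\end{theorem}

\begin{IEEEproof}
By Theorem \ref{thm:mono}, $F_\Phi$ is monotone and bounded below by the infimum. Take $(\tr,\tv)\in\D$ with $\Phi(\tr)<\infty$, and let $\nu_i$ be the marginal of $Q_{\delta,\e}$ at time $t_i$. In \eqref{gibbs}, use $Q_{\delta,\e}$ conditioned on the event that $f_i(x(t_i))\le L$ for all $i$. For large $L$ and small $\delta$, \eqref{restrict} gives
\[
F_\Phi(\e)\le\frac{\e H(Q_{\delta,\e},P_\e)+\e+\sum_i\int\min(f_i,L)\,\nu_i}{1-\sum_i\nu_i\{f_i>L\}} .
\]
Let $\e\to0$, then $\delta\to0$, then $L\to\infty$. By Proposition \ref{recovery}, the limit of $F_\Phi$ is at most $\A(\tr,\tv)+\Phi(\tr)$.
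\end{IEEEproof}

\subsection{Large deviations}
For $\gamma\in\Omega$, let $U_r(\gamma)\subset\Omega$ be the closed ball of radius $r$ about $\gamma$. Let $I_r(\gamma)$ be the infimum of $\A$ over the dominated flows such that, for all $t$, the density $\tr_t$ is concentrated within distance $r$ of $\gamma(t)$. Define
\[
I(\gamma)=\sup_{r>0}I_r(\gamma).
\]
Recall that a {\em weak} large deviation principle consists of the lower bound for open sets and the upper bound for compact sets \cite{DZ}. The speed is always $1/\e$.

\begin{theorem}\label{thm:ldp}
For every finite energy evolution the following hold.
\begin{enumerate}
\item[i)] The laws of $(x(t_1),\dots,x(t_k))$ under $P_\e$ satisfy a weak large deviation principle. On the torus they satisfy the full principle.
\item[ii)] The laws $P_\e$ satisfy the weak large deviation principle on $\Omega$ with rate function $I$. Moreover $P_\e(U_r(\gamma))\le e^{-I_r(\gamma)/\e}$ for all $\e$, $r$ and $\gamma$.
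\item[iii)] If $\int_0^1\|v(t,\cdot)\|_\infty dt<\infty$, the upper bound holds for all closed sets of paths on which $x(0)$ is bounded.
\item[iv)] If $v$ is continuous and $\rho$ is bounded away from zero near the graph of $\gamma$, then $I(\gamma)$ is the Freidlin--Wentzell action $\frac12\int_0^1\|\dot\gamma-v(t,\gamma)\|^2dt$, understood as $\infty$ for $\gamma\notin H^1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
i) Products of open sets form a base of the topology, and for them the limit \eqref{headline} exists. This implies the weak principle \cite[Theorem 4.1.11]{DZ}. On the torus all closed sets are compact.

ii) Applying \eqref{symm} to $P_\e$ conditioned on $U_r(\gamma)$ gives the stated bound. Next, take a flow admissible for $I_r(\gamma)$ and $\delta<r$. By the bound on its marginals and the continuity of paths, $Q_{\delta,\e}$ is concentrated on $U_{2r}(\gamma)$. Hence $-\ln P_\e(U_{2r}(\gamma))\le H(Q_{\delta,\e},P_\e)$, and Proposition \ref{recovery} gives
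\[
\liminf_{\e\to0}\e\ln P_\e(U_{2r}(\gamma))\ge-I_r(\gamma)\ge-I(\gamma).
\]
This is the lower bound for open sets. The upper bound for a compact set follows by covering it with finitely many balls. The function $I$ is lower semicontinuous, since $I(\gamma')\ge I_r(\gamma')\ge I_{2r}(\gamma)$ for $\gamma'\in U_r(\gamma)$.

iii) As in \cite{LZ}, average the forward and backward equations of $P_\e$ to get
\[
dx=v\,dt+\frac{\sqrt\e}2\,(dw_++dw_-).
\]
The laws of $\sqrt\e\,w_\pm$ are exponentially tight, and the integrals of $v$ along paths are equicontinuous. So $P_\e$ is exponentially tight on any set where $x(0)$ is bounded.

iv) If $\gamma\in H^1$, the flow $\tr_t=k_r(\cdot-\gamma(t))$, $\tv=\dot\gamma$ is dominated for small $r$. Its action tends to that of $\gamma$, which gives one inequality. Conversely, take a flow admissible for $I_r(\gamma)$ and let $\gamma_r(t)$ be the mean of $\tr_t$ (in a lift, on the torus). By Jensen's inequality,
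\[
\frac12\int_0^1\left\|\dot\gamma_r-\int v\,\tr_t\right\|^2dt\le\A(\tr,\tv).
\]
As $r\to0$, we have $\gamma_r\to\gamma$ and $\int v\,\tr_t\to v(t,\gamma(t))$ uniformly. Weak lower semicontinuity of the $L^2$ norm gives the other inequality.
\end{IEEEproof}

\begin{remark}
Part i) survives arbitrary weak limits of priors. Take a sequence of finite energy evolutions, with no uniform bound, whose $k$-time laws converge weakly to $\pi_\e$ for each $\e$ in a set accumulating at zero. The monotonicity of $F_\Phi$ passes to the limit for bounded continuous $f_i$. By monotone convergence it extends to products of closed sets, and then to products of open sets. Hence $\pi_\e$ satisfies a weak large deviation principle. This covers singular densities and distributional drifts defined by regularization. We do not identify the rate function in that generality.
\end{remark}

\subsection{The value function}
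We now condition on the starting point. For a bounded $\Phi$ with finitely many terms, let
\[
u_\e(x)=-\e\ln\E_{P_\e}\left[e^{-\Phi/\e}\mid x(0)=x\right].
\]
This is the value of the stochastic control problem with quadratic control cost and state cost $\Phi$. The argument by weak limits that we use next follows an idea of \cite{Ram,HR}.

\begin{theorem}\label{thm:value}
As $\e\to0$, $u_\e$ converges in $L^1(\rho_0)$. The limit is the largest bounded function $u$ such that
\begin{equation}\label{sub}
\int u\,\tr_0\le\A(\tr,\tv)+\Phi(\tr)\qquad\mbox{for all }(\tr,\tv)\in\D .
\end{equation}
Moreover $\int e^{(u-u_\e)/\e}\rho_0\le1$ for every $\e>0$.
\end{theorem}

\begin{IEEEproof}
Let $u$ be any bounded function satisfying \eqref{sub}. Theorem \ref{thm:mono}, applied to the cost $\Phi+\sup u-u(x(0))$, gives $\int e^{(u-u_\e)/\e}\rho_0\le1$. Hence
\begin{equation}\label{oneside}
\int(u-u_\e)_+\,\rho_0\le\e .
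\end{equation}
The functions $u_\e$ are uniformly bounded. By \eqref{oneside}, each of their weak$^*$ limit points in $L^\infty(\rho_0)$ lies above $u$.

On the other hand, \eqref{gibbs} applied to $\Phi-u_\e(x(0))$ gives $\E_Qu_\e(x(0))\le\e H(Q,P_\e)+\E_Q\Phi$ for every $Q$. Take $Q=Q_{\delta,\e}$, and let $\e\to0$ and then $\delta\to0$. This shows that each limit point satisfies \eqref{sub}. So there is only one limit point, and it is the largest solution of \eqref{sub}. Weak convergence and \eqref{oneside} together give convergence in $L^1(\rho_0)$.
\end{IEEEproof}

\section{Optimal transport with prior}\label{prior}

For a pair $\mu=(\mu_0,\mu_1)$ of probability densities, the bridge cost and the transport cost with prior are
\begin{align*}
S_\e(\mu)&=\inf\left\{\e H(Q,P_\e):\ Q\mbox{ has initial and final marginals }\mu_0,\mu_1\right\},\\
T(\mu)&=\inf\left\{\A(\tr,\tv):\ (\tr,\tv)\in\D,\ \tr_0=\mu_0,\ \tr_1=\mu_1\right\}.
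\end{align*}
Let $\bar T$ be the lower semicontinuous envelope of $T$ in $L^1\times L^1$.

\begin{theorem}\label{thm:bridge}
For every finite energy evolution and every $\mu$ the following hold.
\begin{enumerate}
\item[i)] $\bar T(\mu)\le S_{\e'}(\mu)\le S_\e(\mu)$ whenever $0<\e'<\e$.
\item[ii)] There are pairs $\mu^\e\to\mu$ in $L^1\times L^1$ with $S_\e(\mu^\e)\to\bar T(\mu)$. Thus $S_\e$ $\Gamma$-converges to $\bar T$.
\item[iii)] Suppose that $\rho$ is bounded away from zero on compact subsets of $[0,1]\times M$, and that $\mu_0,\mu_1$ are bounded with compact support. Then
\[
S_\e(\mu)\searrow T(\mu)=\bar T(\mu)<\infty .
\]
\item[iv)] If in addition $v$ is locally bounded, then $T(\mu)$ is the infimum of $\A$ over all flows from $\mu_0$ to $\mu_1$, dominated or not. This is the problem posed in \cite[Section VII]{CGP}.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
i) Let $Q$ have end marginals $\mu$ and $H(Q,P_\e)<\infty$. Let $Q^L$ be $Q$ conditioned on $\{dQ/dP_\e\le L\}$. As $L\to\infty$, its end marginals $\mu^L$ tend to $\mu$ in $L^1$, and its entropy tends to that of $Q$. Let $(\tr,\tv)$ be the flow of $Q^L$. By Proposition \ref{symmetric}, both $T(\mu^L)$ and $S_{\e'}(\mu^L)$ are at most
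\[
\A_{\e'}(\tr,\tv)\le\A_\e(\tr,\tv)\le\e H(Q^L,P_\e).
\]
The function $S_{\e'}$ is lower semicontinuous, because entropy has compact sublevel sets. Letting $L\to\infty$ gives $\bar T\le S_\e$ and $S_{\e'}\le S_\e$.

ii) Proposition \ref{recovery} and a diagonal argument give $\mu^\e\to\mu$ with $\limsup S_\e(\mu^\e)\le\bar T(\mu)$. For any $\mu^\e\to\mu$, part i) gives $\liminf S_\e(\mu^\e)\ge\bar T(\mu)$.

iii) We show that a small $L^1$ error in the marginals can be repaired at small cost. Let $\Lambda$ be a closed ball containing both supports (a fundamental cube, on the torus), $d$ its diameter, and $\Lambda'$ its closed unit neighbourhood. Put $C_0=2^n\max_i\|\mu_i\|_\infty$ and
\[
\omega(\eta)=\eta d^2+\sup\left\{\iint\left(\|v\|^2+\|\nabla\ln\rho\|^2\right)g:\ 0\le g\le C_01_{\Lambda'},\ \iint g\le\eta\right\}.
\]
Since $\rho$ is bounded below on $[0,1]\times\Lambda'$, both $v$ and $\nabla\ln\rho$ are square integrable there. So $\omega$ is finite and $\omega(\eta)\to0$ as $\eta\to0$.

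Let $Q$ be a law on paths whose end marginals $\nu_i$ satisfy $\|\nu_i-\mu_i\|_1\le\eta$. Trim it to
\[
Q'=\min\left(1,\frac{\mu_0}{\nu_0}(x(0))\right)\min\left(1,\frac{\mu_1}{\nu_1}(x(1))\right)Q .
\]
The end marginals of $Q'$ are $\mu_i-g_i$, where $0\le g_i\le\mu_i$ and both $g_i$ have the same mass $\lambda\le\eta$. If $\lambda=0$, nothing needs repair. Otherwise take independent $X\sim g_0/\lambda$, $Y\sim g_1/\lambda$, and a standard Brownian bridge $Z$ conditioned to stay in the unit ball. For $0\le\e\le1$, let $G_\e$ be the law of
\[
(1-t)X+tY+\sqrt\e\,Z(t).
\]
Then $Q'+\lambda G_\e$ has end marginals $\mu$. The marginals of $\lambda G_\e$ are at most $C_01_{\Lambda'}$, as one sees by conditioning on $(Y,Z)$ for $t\le\frac12$ and on $(X,Z)$ for $t\ge\frac12$. In particular they are dominated.

First let $Q$ be given by (S), with no noise, for a dominated flow from $\nu_0$ to $\nu_1$. The marginals and the conditional mean velocity of $Q'+\lambda G_0$ form a dominated flow from $\mu_0$ to $\mu_1$. By Jensen's inequality, its action exceeds that of the original flow by at most $\omega(\eta)$. Hence $T(\mu)=\bar T(\mu)$. Taking $g_i=\mu_i$ and $Q'=0$ shows that $T(\mu)\le\omega(1)$.

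Now let $\e>0$. The entropy of $G_\e$ with respect to Wiener measure with the same initial law is at most $d^2/(2\e)+\ln(C_0/\lambda)+c$, where $c$ denotes constants independent of $\e$, $\lambda$ and $Q$. So its forward drift satisfies $\E\int\|\beta_+\|^2dt\le d^2+2\e(\ln(C_0/\lambda)+c)$. By \eqref{forward} and $\frac12\|\beta_+-b_+\|^2\le\|\beta_+\|^2+\|b_+\|^2$,
\[
\lambda\e H(G_\e,P_\e)\le2\omega(\eta)+c\e .
\]
Convexity of the entropy and \eqref{restrict} then give $S_\e(\mu)\le S_\e(\nu)+2\omega(\eta)+c\e$. Take $\nu=\mu^\e$ from ii), and let $\e\to0$ and then $\eta\to0$. With i), this proves iii).

iv) Represent any flow from $\mu_0$ to $\mu_1$ by a law on paths, using (S), and condition on staying in a large ball. This changes the end marginals arbitrarily little in $L^1$, and increases the action arbitrarily little. Convolve the resulting flow with $k_\delta$. It becomes bounded with compact support, hence dominated. As $\delta\to0$ its action converges, by \eqref{strong} and the local boundedness of $v$. So $\bar T(\mu)=T(\mu)$ is at most the action of the given flow.
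\end{IEEEproof}

\section{Examples}\label{examples}

\subsection{Incompressible flows of finite kinetic energy}
Let $v\in L^2([0,1]\times\mathbb T^n)$ be divergence free and let $\rho\equiv1$. Then \eqref{sde} is $dx=v\,dt+\sqrt\e\,dw$ with uniform initial law. Theorems \ref{thm:mono}, \ref{thm:limit}, \ref{thm:ldp} and \ref{thm:value} apply. The bridge costs decrease to the transport cost with prior for all bounded marginals. For $\Phi=f(x(1))$, Theorem \ref{thm:value} says that the Hopf--Cole solutions of
\[
\partial_tu+v\cdot\nabla u-\frac12\|\nabla u\|^2+\frac\e2\Delta u=0,\qquad u(1,\cdot)=f,
\]
converge in $L^1$ at time $0$ for every bounded measurable $f$.

Without the quadratic term this is false. There are H\"older continuous incompressible fields for which the advection--diffusion equation has more than one zero noise limit point \cite{CCS}. For them $P_\e$, which is the bridge between uniform marginals, does not converge. So the convergence of costs in Theorem \ref{thm:bridge} cannot in general be improved to convergence of the bridges.

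\subsection{Stochastic mechanics}
Let $\psi\in C([0,1];H^1(\R^n))$ be a normalized solution of a Schr\"odinger equation with real potential, with finite second moments. Set $\rho=|\psi|^2$ and $v\rho={\rm Im}(\bar\psi\nabla\psi)$. Since $\|v\|^2\rho+\|\nabla\sqrt\rho\|^2=\|\nabla\psi\|^2$, this is a finite energy evolution. The law $P_1$ is Nelson's process, and our results describe the deviations from Bohmian motion $\dot x=v$ as $\e\to0$.

Nodes show why domination is needed. For the first excited state of the harmonic oscillator, $\rho\propto x^2e^{-x^2/2}$ and $v=0$. The drift is $\e(1/x-x/2)$, and the process never reaches the origin. If $\mu_0$ and $\mu_1$ are carried by opposite half lines, then $S_\e=\infty$ near $\mu$, and so $\bar T(\mu)=\infty$. The infimum of $\A$ over all flows is instead half the squared Wasserstein distance.

\section{Example: Freezing the forward drift}\label{frozen}

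One could also remove the noise from a Markovian prior while keeping its forward drift. We show that no general theorem is possible for this family. Let
\[
\e_k=4^{-k^2},\qquad J_k=\{y:\ \e_k/k\le|y|\le k\e_k\}.
\]
The sets $J_k$ are disjoint. Let $h=1$ on $J_k$ for even $k$, and $h=0$ elsewhere. In the plane, with $x=(y,z)$ and $x(0)$ standard normal, consider
\[
dy=-{\rm sign}(y)\,dt+\sqrt\e\,dw_1,\qquad dz=h(y)\,dt+\sqrt\e\,dw_2 .
\]
The drift is bounded, so this is a finite energy law for each $\e$.

\begin{proposition}
The laws of $(x(0),x(1))$ satisfy no weak large deviation principle with speed $1/\e$.
\end{proposition}

\begin{IEEEproof}
The process $Y(s)=y(\e s)/\e$ solves $dY=-{\rm sign}(Y)ds+dB$, with $B$ a standard Wiener process. Its invariant density is $e^{-2|Y|}$. Choose $k_0$ so that the set $E=\{|Y|<1/k_0\}\cup\{|Y|>k_0\}$ has invariant mass $p\le1/8$. Let $g$ be the even function with $g(0)=0$ and
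\[
g'(Y)=2e^{2Y}\int_Y^\infty e^{-2r}\left(1_E(r)-p\right)dr,\qquad Y\ge0 .
\]
Then $g'(0)=0$, $|g'|\le1$, $g$ is bounded below, and $\frac12g''-{\rm sign}(Y)g'=p-1_E$ a.e.

Take $\e=\e_k$ with $k\ge k_0$, and let $\tau$ be the time that $y$ spends outside $J_k$. By It\^o's rule,
\[
\tau\le\e\int_0^{1/\e}1_E(Y)\,ds\le\frac18+|y(0)|-\e\inf g+\e\int_0^{1/\e}g'(Y)\,dB .
\]
The last term is a martingale with quadratic variation at most $\e$. Hence, for large $k$, the event $\{|y(0)|\le\frac1{16},\ \tau\ge\frac14\}$ has probability at most $e^{-c/\e}$, with $c>0$. Consider the compact set and the open set
\[
\mathcal K=\left\{\|x(0)\|\le\tfrac1{32},\ |y(1)|\le2,\ \tfrac35\le z(1)\le\tfrac32\right\}\ \subset\ \mathcal O=\left\{\|x(0)\|<\tfrac1{16},\ z(1)>\tfrac12\right\}.
\]
For even $k$ we have $1-\tau\le\int_0^1h(y)dt\le1$, so the probability of $\mathcal K$ stays bounded away from zero. A rate function would therefore have infimum zero on $\mathcal K$, and hence on $\mathcal O$. For odd $k$ we have $\int_0^1h(y)dt\le\tau$, so the probability of $\mathcal O$ is exponentially small in $1/\e$. This contradicts the lower bound.
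\end{IEEEproof}

The diffusion with $\e=1$ in this example also belongs to a family of the form \eqref{sde}. For that family the large deviation principle holds by Theorem \ref{thm:ldp}.

\end{document}
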